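# Group testing for communities with unknown infection rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many extra tests community-aware group testing needs when infection rates are unknown. The population consists of disjoint families of $M$ members. Each family is infected with probability $q$ and has its own infection rate. Tests are noiseless and adaptive, and no errors are allowed.

Hiding the rates raises the entropy bound by at most $\log_2(M+1)$ per infected family. We show that, for the worst distribution of rates and as the number of families grows, it costs $\Theta(\sqrt M)$ expected tests per infected family, provided $M$ exceeds a large constant times $\log^2(2/q)$. The lower bound covers all adaptive algorithms. It holds even when every family is known to lie below the cutoff for individual testing. For one family with an unknown rate in $[3/8,1)$, we also find the leading constant: the minimax cost is $(c^*+o(1))\sqrt M$, where $c^*\approx0.178$.

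## 1 Introduction

Group testing identifies infected individuals by testing pools of their samples (Dorfman, 1943; Aldridge et al., 2019). The best way to pool depends on the infection rate. For independent infections at a rate above $p^*=(3-\sqrt5)/2\approx0.382$, it is best not to pool at all (Ungar, 1960).

Nikolopoulos et al. (2021) built a community-aware algorithm around this cutoff. Its first part guesses whether each family is heavily or lightly infected. Its second part tests the heavy families individually and pools the light ones. They point out that tuning the first part requires a rough estimate of the infection rate, and they leave the analysis of better regime detectors open.

We ask how far this can be improved by any method. Consider a school in which each affected class has its own attack rate. One laboratory is told the rates, and another must learn them while testing. *How many more tests must the second laboratory use?*

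In data compression, an unknown Bernoulli parameter costs about $\frac12\log_2M$ bits over $M$ symbols (Krichevsky and Trofimov, 1981). Group testing behaves differently. For noiseless, zero-error adaptive testing, we prove the following.

- For any $F\ge2$ infected families of large size $M$, there is a distribution of rates under which every algorithm that does not see them loses $\Omega(F\sqrt M)$ expected tests. A perfect heavy/light detector does not remove this loss.
- For every distribution of rates, there is an algorithm that loses at most $17\sqrt M+3+\log_2(1/q)$ tests per infected family as $F\to\infty$.
- For one family with rate in $[3/8,1)$, the minimax loss is $(c^*+o(1))\sqrt M$ for an explicit $c^*$. A simple rule that switches between pair tests and individual tests attains it.

Section 2 gives the model, Section 3 the lower bounds, and Section 4 the algorithms.

**Note:** All four theorems are proved in the Appendix.

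## 2 Background and notation

### 2.1 Traditional group testing

A test is positive if and only if its pool contains an infected individual. An *algorithm* chooses pools adaptively, possibly at random, and must correctly identify every possible infected set. We write $T$ for its number of tests. For independent individuals with known rates $a=(a_1,\dots,a_n)$, let $T^*(a)$ be the minimum of $\mathbb ET$.

We use two elementary operations. A *single move* tests one individual. A *pair move* on $(i,j)$ tests $\{i,j\}$ and, if the result is positive, tests $i$. It has three outcomes:

| Outcome | Meaning | Tests | Individuals resolved |
|---|---|---|---|
| 00 | both healthy | 1 | 2 |
| 01 | $i$ healthy, $j$ infected | 2 | 2 |
| 1 | $i$ infected, nothing learned about $j$ | 2 | 1 |

The *saving* of a move is the number of individuals resolved minus the number of tests. For a pair move its mean is

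$$(1-a_i)(1-a_j)-a_i. \tag{1}$$

A *switching algorithm* resolves members $1,\dots,M$ in order, using single and pair moves on the first unresolved members. Let $W_t$ indicate that member $t$ is resolved by a pair move. It depends only on the statuses of members $1,\dots,t-1$ and on the algorithm's own randomness. Put

$$d(p)=(1-p)^2-p,\qquad g(p)=\frac{d(p)}{2-p}.$$

Both functions change sign at $p^*$. At a common rate $p$, a pair move resolves $2-p$ members on average, so

$$\mathbb E_pT=M-d(p)\,\mathbb E_p[\#\text{pair moves}]=M-g(p)\sum_{t=1}^M\mathbb P_p(W_t=1). \tag{2}$$

**Known results.** Individual testing is optimal exactly when $p\ge p^*$ (Ungar, 1960). Repeated pair moves are optimal among nested algorithms for $1-1/\sqrt2\le p\le p^*$ (Yao and Hwang, 1990). See Aldridge (2019) for achievable rates at other values of $p$.

### 2.2 Community and infection model

We use the probabilistic model of Nikolopoulos et al. (2021), with random rates as in their asymmetric experiments. There are $F$ families of $M$ members, and $n=FM$. Family $j$ is infected with probability $q\in(0,1]$ and has a rate $p_j$ drawn from a distribution $\pi$ on $[0,1]$. All these choices are independent. Members of an infected family $j$ are infected independently with probability $p_j$. All other individuals are healthy.

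### 2.3 The price of unknown rates

A *blind* algorithm knows the families, $q$ and $\pi$. An *informed* algorithm also knows $p_1,\dots,p_F$. Neither knows which families are infected. Let $B_F$ and $I_F$ be their optimal expected numbers of tests. Both are subadditive in $F$, so the *price per infected family*

$$\Delta(M,q,\pi)=\lim_{F\to\infty}\frac{B_F-I_F}{qF}$$

exists. We write $\ell(q)=3+\log_2(1/q)$.

For one infected family whose rate lies in an interval $J$, let $T_M^*(p)=T^*(p,\dots,p)$. The *minimax loss* is

$$\rho_M(J)=\inf_{\text{algorithms}}\ \sup_{p\in J}\ \big[\mathbb E_pT-T_M^*(p)\big].$$

### 2.4 Other related work

Adaptive testing with correlated infections has been studied for block models (Ahn et al., 2023) and for general known priors (Nikpey et al., 2024). Those guarantees match their lower bounds at best up to constant factors, so they do not resolve the additive loss studied here.

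For one unknown rate, Sobel and Groll (1966) developed Bayesian procedures. Malinovsky and Albert (2015) introduced the minimax loss closest to ours, with both competitors restricted to Dorfman's procedure. Competitive group testing (Du and Hwang, 1993) and diagonal splitting (Yao et al., 2023) give multiplicative guarantees. We know of no published lower bound on the additive loss in which both competitors range over all adaptive algorithms.

Our proofs borrow three ideas. Lemma 1 turns Ungar's comparison of inputs that differ in one or two infections into an exact identity. The infected dummies in Lemma 5 follow the monotonicity argument of Yao and Hwang (1988). The final two-point argument for Theorem 2 is standard in sequential decision problems (Vogel, 1960).

## 3 Lower bounds on the number of tests

**Theorem 1 (Community bound).** *There are absolute constants $\varepsilon,c>0$ and $M_0$ with the following property. Let $M\ge M_0$ and $p_0\in[3/8,p^*]$, and let $\pi$ be uniform on the two points $p_0\pm\varepsilon/\sqrt M$. If $q=1$, then for every $F\ge2$,*

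$$B_F-I_F\ge cF\sqrt M.$$

*For every $q\in(0,1]$, we have $\Delta(M,q,\pi)\ge c\sqrt M-\ell(q)$.*

**Observations:**

(a) Entropy does not detect this price. The probabilistic community bound of Nikolopoulos et al. is the entropy of the infected set for given rates. Hiding the rates raises it, on average, by the mutual information between the rates and the infected set. Within an infected family, the number of infected members is a sufficient statistic for the rate. The increase is therefore at most $qF\log_2(M+1)$.

(b) Knowing the regime is not enough. For fixed $p_0<p^*$ and large $M$, every family is known to be lightly infected. The informed algorithm still gains, because (1) is not symmetric in $i$ and $j$. It pools members of different families and puts the one with the lower rate first.

For one family we can identify the constant. Let $\Phi$ be the standard normal distribution function, and set

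$$\kappa=|g'(p^*)|=\frac{\sqrt5}{2-p^*},\qquad \sigma=\sqrt{p^*(1-p^*)},$$

$$c^*=\kappa\sigma\,\max_{\theta>0}\ \theta\int_0^1\Phi(-\theta\sqrt u)\,du\approx0.178.$$

**Theorem 2 (Single-family bound).** *If $J\subseteq(0,1)$ is a fixed interval with $p^*$ in its interior, then $\rho_M(J)\ge(c^*-o(1))\sqrt M$ as $M\to\infty$.*

**Observation:** A general algorithm could try to learn the rate from large or overlapping pools, or postpone resolving its positive pools. We show that this gains nothing on $[3/8,1)$. Every algorithm is dominated by one switching algorithm at all these rates simultaneously (Lemma 4).

## 4 Algorithms

### 4.1 Adaptive algorithm for many families

Let $\mathit{AdaptiveTest}(b)$ be an optimal algorithm for independent individuals with known rates $b$. It can be found by exhaustive search. We count tests only and make no claim about running time.

**Algorithm 1: Testing in rounds**

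1. Form one mixed sample from all members of each family. Find the positive mixed samples by binary splitting in blocks of $\lceil1/q\rceil$.
2. Mark every positive family. Mark each negative family independently with probability $\mathbb P(\text{family infected}\mid\text{no member infected})$.
3. For $t=1,\dots,M$:
   - For each marked family $j$, let $b_j$ be the posterior mean of $p_j$ given the statuses of its first $t-1$ members, computed as if $q=1$.
   - Identify the $t$-th members of all marked families using $\mathit{AdaptiveTest}(b)$.

Quantities conditioned on an event of probability zero may be set arbitrarily.

**Part 1 (lines 1–2)** removes healthy families. The extra marks make the remaining families an exact sample from the model with $q=1$.

**Part 2 (line 3)** takes one member from each family per round and then updates the rate estimates. It spends no tests on estimation alone.

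**Theorem 3 (Number of tests).** *For every $M\ge1$, $q\in(0,1]$ and $\pi$, Algorithm 1 uses at most*

$$I_F+qF\big(17\sqrt M+\ell(q)\big)+o(F)$$

*expected tests as $F\to\infty$. Hence $\Delta(M,q,\pi)\le17\sqrt M+\ell(q)$.*

**Observation:** Theorems 1 and 3 together give

$$\sup_\pi\Delta(M,q,\pi)=\Theta(\sqrt M)\qquad\text{whenever }M\ge C\log^2(2/q),$$

where $C$ is an absolute constant. The proofs never need a formula for the informed optimum.

### 4.2 Switching algorithm for one family

**Algorithm 2: Follow the observed rate**

1. Let $t$ be the number of resolved members, and $s$ the number of them who are infected.
2. If $s<p^*t$ and at least two members remain, make a pair move. Otherwise make a single move.
3. Repeat until all members are resolved.

**Theorem 4 (Minimax loss).** *As $M\to\infty$, Algorithm 2 satisfies*

$$\sup_{3/8\le p<1}\big[\mathbb E_pT-T_M^*(p)\big]\le(c^*+o(1))\sqrt M.$$

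*Consequently, $\rho_M([3/8,1))=(c^*+o(1))\sqrt M$.*

**Observation:** A detector based on one mixed sample loses linearly on this interval. Take $p=3/8$ and $R\ge1$ representatives. The algorithm of Nikolopoulos et al. tests everyone individually unless the mixed sample is negative. By (A.5) below, it saves at most $(5/8)^R(R+Mg(p))\le1+\frac58Mg(p)$ tests. The optimum saves at least $(M-1)g(p)$.

## 5 Conclusions

For noiseless zero-error testing of many sufficiently large families, unknown rates cost $\Theta(\sqrt M)$ tests per infected family in the worst case. Updating the rate estimates after every member attains this order, and no algorithm does better.

We have not optimized the constants in Theorem 1, and its $M_0$ is large. The leading constant remains open for many families, and for one family whose rate ranges over all of $(0,1)$.

# Appendix

## A Appendix for Section 3: The lower bounds

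A randomized algorithm is a mixture of decision trees, so we work with one tree. An *input* $x$ is a set of infected individuals, and $x+i$ means $x\cup\{i\}$. The pool at node $v$ is $G_v$. Without increasing the cost, we assume that pools are nonempty and contain nobody from an earlier negative pool.

We use three facts.

- **(F1)** If $x$ reaches $v$ and $i\in G_v$, then $x+i$ reaches $v$. Indeed, $i$ lies in no earlier negative pool.
- **(F2)** The negative pools on input $x$ partition the healthy individuals. They are disjoint, and if a healthy $i$ were in none of them, $x$ and $x+i$ would give the same results.
- **(F3)** Every $i\in x$ has a *private test* on the path of $x$, meaning one with $G_v\cap x=\{i\}$. Otherwise $x$ and $x\setminus\{i\}$ would give the same results.

### A.1 An exact count of the tests

Suppose each negative pool on the path of $x$ is given an order. Let $P(x)$ be the set of pairs $(i,i')$ in which $i'$ immediately follows $i$ in one of these pools. Its size is

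$$\Gamma(x)=\sum_{v\text{ negative on }x}(|G_v|-1).$$

**Lemma 1.** *One can choose these orders, and call some tests on each input's path* spare*, so that for every distribution $\mu$ of the input,*

$$\mathbb ET=n+\sum_x\sum_{(i,i')\in P(x)}\big[\mu(x+i)+\mu(x+i+i')-\mu(x)\big]+\mathbb ES, \tag{A.1}$$

*where $S$ counts spare tests. A test $v$ on the path of $y$ is spare in each of these cases:*

- *$|y\cap G_v|\ge3$;*
- *$|y\cap G_v|=2$ and $y\setminus G_v$ does not reach $v$.*

*Proof.* Call a positive test *surplus* unless it is the first private test of some infected individual. By (F2), input $x$ has $n-|x|-\Gamma(x)$ negative tests. By (F3), it has exactly $|x|$ positive tests that are not surplus. Therefore

$$T(x)=n-\Gamma(x)+\#\{\text{surplus tests on }x\}.$$

Let $v$ be negative on $x$, and let $i\in G_v$. By (F1), $v$ is a private test of $i$ on $x+i$. It is the first one, since an earlier private test would have separated $x$ from $x+i$.

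Take distinct $i,j\in G_v$. The inputs $x+i$ and $x+j$ are both positive at $v$, so some later test separates them. Its pool misses $x$ and contains exactly one of $i,j$, and it is a further private test for that individual. Thus all but at most one $i\in G_v$ have a second private test on $x+i$. Order $G_v$ with the exception, if any, last.

To each $x$ and each $(i,i')\in P(x)$, coming from node $v$, assign two surplus tests:

- the second private test of $i$, on input $x+i$;
- the test $v$, on input $x+i+i'$.

No pair (input, test) is assigned twice. In the first kind, the pool has exactly one infected member. This determines $i$, then $x$, then $i'$. In the second kind, the pool has exactly two infected members. They are $i$ and $i'$, and removing them gives $x$.

Call the unassigned surplus tests spare. Taking expectations gives (A.1). The two listed cases are of neither assigned kind. ∎

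For independent infections at a common rate $p$, let $r=p/(1-p)$. The bracket in (A.1) then equals $-\lambda(p)\mu(x)$, where

$$\lambda(p)=1-r-r^2=\frac{d(p)}{(1-p)^2}.$$

The function $\lambda$ is decreasing, with $\lambda(3/8)=1/25$ and $\lambda(p^*)=0$.

### A.2 Reducing arbitrary pools to pairs

For the analysis, we introduce an observer who follows the algorithm and sometimes looks at true statuses. The observer classifies each individual as *open*, *exposed* (status known), or a member of one *pending pair* (known to contain an infection). Initially everyone is open.

To *expose* $i$, the observer looks at its status. Suppose $i$ was pending with $j$. If $i$ is healthy, then $j$ becomes exposed as infected. If $i$ is infected, then $j$ becomes open.

When the algorithm tests $G$, let $G'$ be the unexposed part of $G$. The observer applies the first rule that fits.

1. If $G$ contains an exposed infected individual or a whole pending pair, or if $G'=\emptyset$, do nothing. The result is already determined.
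2. *Single step:* if $|G'|=1$, expose that individual.
3. *Pair step:* if $G'$ consists of two open individuals, look only at the test result. If it is negative, both become exposed as healthy. Otherwise they become a pending pair.
4. *Irregular step:* expose the members of $G'$ in a fixed order, stopping at the first infected one or when none remain.

By induction, the inputs consistent with the observer's record are exactly those that have the exposed statuses and at least one infection in each pending pair. Under a product distribution, the open individuals and the pending pairs therefore remain independent given the record. The record also determines all test results so far.

Let $N$ count the negative pair steps. Let $N'$ count the pending pairs whose first exposed member is healthy.

**Lemma 2.**

*(i) On every input $x$, we have $N\le\Gamma$ and $2N+N'\le n-|x|$.*

*(ii) If $\mu$ is a mixture of product distributions with all rates in $[0.373,0.6]$, then $\mathbb E\Gamma\le\mathbb EN+25\,\mathbb ES$.*

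*(iii) For each $x$, one can select one member from the pair of each negative pair step so that, for every $\mu$,*

$$\mathbb EN'\ge\sum_x\ \sum_{j\text{ selected for }x}\mu(x+j).$$

*Proof.* (i) Each negative pair step has a pool of size at least two, so $N\le\Gamma$. It exposes two healthy individuals, and each pair counted by $N'$ exposes one. Nobody is exposed twice.

(ii) Let $Z$ count the individuals exposed as healthy in irregular steps. Anyone exposed as healthy in a single or pair step lies in a negative pool at that step and is never tested again. So, for a negative pool $G$, the number $|G|-1$ is at most the number of its members counted by $Z$, plus one if the test is a pair step. Negative pools are disjoint, which gives $\Gamma\le N+Z$.

It remains to prove $\mathbb EZ\le25\,\mathbb ES$. By linearity, we may take $\mu$ to be a product distribution. Condition on the record before an irregular step, and put $a=0.373$. The members of $G'$ are independent, and each is infected with probability at least $a$. We compare the expected increase in $Z$ with the probability that this test is spare.

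- *If $|G'|\ge4$*, the increase is at most $(1-a)/a<1.7$. At least three members are infected with probability at least $4a^3(1-a)>0.13$, and the test is then spare.
- *If $|G'|=3$*, the increase is at most $\sum_{k=1}^3(1-a)^k<1.27$. The test is spare with probability at least $a^3>0.051$.
- *If $|G'|=2$*, the increase is again below $1.27$. Write $G'=\{i,k\}$, where $i$ is pending with some $j\notin G$. With probability at least $0.4a^2>0.051$, the input $y$ contains $i$ and $k$ but not $j$. The test that created the pair $\{i,j\}$ is then positive on $y$ and negative on $y\setminus G$. So $y\setminus G$ does not reach the current node, and the test is spare.

In every case the ratio is below $25$. Summing over irregular steps proves (ii).

(iii) Suppose $x$ has a negative pair step on $\{i,j\}$ at node $v$. On both $x+i$ and $x+j$, this step creates a pending pair. The two records then agree until one of $i,j$ is exposed. This must happen, because the algorithm distinguishes the two inputs.

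Say $i$ is exposed first, and select $j$. On input $x+j$, the pair created at $v$ is counted by $N'$. The map $(x,v)\mapsto(x+j,v)$ is injective, since $x=(x+j)\setminus G_v$. ∎

### A.3 Removing the healthy families

For fixed $M$ and $\pi$, write $B(q)=\lim B_F/F$ and $I(q)=\lim I_F/F$.

**Lemma 3.** *Part 1 of Algorithm 1 uses at most $qF\ell(q)+1$ expected tests. It marks $\mathrm{Bin}(F,q)$ families, whose statuses, given the marks, follow the model with $q=1$. Moreover,*

$$B(q)\ge qB(1),\qquad qI(1)\le I(q)\le qI(1)+q\ell(q).$$

*Proof.* In each block, test all remaining mixed samples together. If the result is positive, find one positive sample by halving, remove it, and repeat. There are at most $qF+1$ blocks, each with at most one final negative test. Each positive family costs at most $2+\log_2(1/q)$ further tests, and on average there are at most $qF$ such families. This proves the first claim.

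A family's mark is drawn from the conditional law of its infection indicator, given its members' statuses. Marks and statuses therefore have the same joint law as infection indicators and statuses. This proves the second claim.

An informed algorithm can do the same, conditioning also on $p_j$. It then runs the optimal $q=1$ algorithm on the marked families, which gives the upper bound on $I(q)$. For the two lower bounds, reveal which families are infected. What remains is the $q=1$ problem on $\mathrm{Bin}(F,q)$ families. ∎

### A.4 Proof of Theorem 1

Take $q=1$ and $\varepsilon\le1$. Put $\delta=\varepsilon/\sqrt M$ and $p_\pm=p_0\pm\delta$, with $M$ large enough that $\delta\le0.002$. All implied constants below are absolute.

**Every blind algorithm.** Let $\mu$ be the law of the infected set, and let $r=p_0/(1-p_0)$. The probability that $i$ is infected, given all other statuses, is $p_0+\delta m_i(x)$. Here

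$$m_i(x)=\frac{Q_+(z)-Q_-(z)}{Q_+(z)+Q_-(z)},$$

where $z$ lists the statuses of the other members of $i$'s family, and $Q_\pm=\mathrm{Ber}(p_\pm)^{\otimes(M-1)}$. Pinsker's inequality gives

$$\mathbb E|m_i|=\mathrm{TV}(Q_+,Q_-)=O(\delta\sqrt M)=O(\varepsilon).$$

Also $m_i=\tanh\big(\frac12\ln(Q_+/Q_-)\big)$, so changing one status changes $m_i$ by $O(\delta)$. For distinct $i,i'\notin x$, it follows that

$$\frac{\mu(x+i)}{\mu(x)}=r+O\big(\delta|m_i(x)|\big),\qquad \frac{\mu(x+i+i')}{\mu(x+i)}=r+O\big(\delta|m_{i'}(x)|+\delta^2\big). \tag{A.2}$$

Each individual occurs at most twice in $P(x)$, and $\delta\le\varepsilon$. Substituting (A.2) in (A.1) gives

$$\mathbb ET\ge n-\lambda(p_0)\,\mathbb E\Gamma+\mathbb ES-O(\varepsilon\delta n).$$

Since $0\le\lambda(p_0)\le1/25$, Lemma 2(ii) yields

$$\mathbb ET\ge n-\lambda(p_0)\,\mathbb EN-O(\varepsilon\delta n).$$

By Lemma 2(iii) and (A.2), $\mathbb EN'\ge r\,\mathbb EN-O(\varepsilon\delta n)$. Lemma 2(i) then gives

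$$(2+r)\,\mathbb EN\le(1-p_0)n+O(\varepsilon\delta n).$$

Finally, $\lambda(p_0)(1-p_0)/(2+r)=g(p_0)$. So for an absolute constant $C_1\ge1$,

$$B_F\ge n\big(1-g(p_0)\big)-C_1\varepsilon\delta n. \tag{A.3}$$

**An informed algorithm.** By (2), repeated pair moves on $m$ individuals of rate $p$ save $mg(p)+O(1)$ tests. Arrange the families in $\lfloor F/2\rfloor$ fixed couples.

Use repeated pair moves on any leftover family and on each couple with equal rates. The two rates are equally likely in these cases, and $M\delta^2\le1$. The average saving is therefore $Mg(p_0)+O(1)$ per family.

A couple has unequal rates with probability $1/2$. In that case, make $M$ pair moves. Each puts a new member of the low-rate family first and the next unresolved member of the high-rate family second. Such a member is always available, since a move resolves at most one of them. On average, $Mp_-$ high-rate members remain afterwards. Finish them by repeated pair moves.

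By (1), the expected saving on this couple is

$$M\big(d(p_0)+\delta-\delta^2\big)+Mp_-\,g(p_+)+O(1).$$

Using $d(p)+pg(p)=2g(p)$, this equals

$$2Mg(p_0)+M\delta\big[1-g(p_0)+p_0g'(p_0)\big]+O(1).$$

On $[3/8,p^*]$, we have $0\le g\le1/104$ and $g'\ge-(3-2p)/(2-p)\ge-18/13$. The square bracket is therefore at least $0.4$. Since $\lfloor F/2\rfloor\ge F/3$,

$$I_F\le n\big(1-g(p_0)\big)-\frac{\delta n}{15}+O(F). \tag{A.4}$$

**Comparison.** Choose $\varepsilon=1/(30C_1)$. Then (A.3) and (A.4) give

$$B_F-I_F\ge F\Big(\frac{\varepsilon\sqrt M}{30}-O(1)\Big).$$

This proves the first claim, with $c=\varepsilon/60$ and $M_0$ large enough. Lemma 3 gives $\Delta\ge B(1)-I(1)-\ell(q)$, which proves the second. ∎

### A.5 Proof of Theorem 2

**Lemma 4.** *For every algorithm $\mathcal A$ on $M$ individuals, there is a switching algorithm $\mathcal A'$, not depending on $p$, such that $\mathbb E_pT(\mathcal A')\le\mathbb E_pT(\mathcal A)$ for all $p\in[3/8,1)$.*

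*Proof.* Lemma 1 gives

$$\mathbb E_pT(\mathcal A)=M-\lambda(p)\,\mathbb E_p\Gamma+\mathbb E_pS\ge M-\lambda(p)\,\mathbb E_pN.$$

For $p\le p^*$, the inequality follows from Lemma 2(ii) and $0\le\lambda\le1/25$. For $p>p^*$, it follows from $\lambda<0$ and $\Gamma\ge N$. Given the record, a pair step is negative with probability $(1-p)^2$. Hence

$$\mathbb E_pT(\mathcal A)\ge M-d(p)\,\mathbb E_p[\#\text{pair steps}].$$

Algorithm $\mathcal A'$ simulates $\mathcal A$ and its observer on an imaginary population. It draws the imaginary outcomes from moves on the real population, as follows.

- To expose an open individual, it makes a single move and copies the result.
- For a pair step, it makes a pair move. Outcome 00 is reported as negative. Otherwise it reports positive and stores the outcome with the pending pair.
- To expose a member of a pending pair, it consults the stored outcome. The member is declared healthy for 01 and infected for 1.

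Until it is consulted, a stored outcome equals 01 with conditional probability $(1-p)/(2-p)$. This is also the probability that either specified member of a pending pair is healthy. Successive moves have fresh outcomes, so the simulated record has the correct law for every $p$.

The simulation never runs out of real members. Each move resolves at most as many real members as the number of open imaginary members it uses. An imaginary member reopens only after a stored outcome 1, whose move used two imaginary members and resolved one real member. So there are always at least as many unresolved real members as open imaginary ones.

When the simulation ends, $\mathcal A'$ finishes with single moves. Its number of pair moves has the same law as the number of pair steps of $\mathcal A$. Equation (2) completes the proof. ∎

Write $g_+=\max(g,0)$. For $p\in[3/8,1)$,

$$M-Mg_+(p)\le T_M^*(p)\le M-(M-1)g_+(p). \tag{A.5}$$

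The lower bound follows from Lemma 4 and (2). The upper bound uses repeated pair moves if $p<p^*$, and single moves otherwise. By (2) and (A.5), the loss of a switching algorithm lies in $[L(p)-1,L(p)]$, where

$$L(p)=|g(p)|\sum_{t=1}^M\mathbb P_p\big(W_t\ne\mathbf 1\{p<p^*\}\big). \tag{A.6}$$

Fix $\theta>0$, and now let $p_\pm=p^*\pm\theta\sigma/\sqrt M$. For large $M$, both rates lie in $J\cap[3/8,1)$. By Lemma 4, it suffices to consider switching algorithms. Since $W_t$ depends on only the first $t-1$ statuses,

$$\mathbb P_{p_-}(W_t=0)+\mathbb P_{p_+}(W_t=1)\ge1-\mathrm{TV}\big(\mathrm{Bin}(t-1,p_-),\mathrm{Bin}(t-1,p_+)\big).$$

The likelihood-ratio test between these binomials has threshold $(t-1)p^*+O(1)$. By the central limit theorem, the right side tends to $2\Phi(-\theta\sqrt u)$ when $t/M\to u>0$. Also $|g(p_\pm)|\sim\kappa\sigma\theta/\sqrt M$. Bounded convergence gives

$$\frac{L(p_-)+L(p_+)}2\ge\Big(\kappa\sigma\theta\int_0^1\Phi(-\theta\sqrt u)\,du-o(1)\Big)\sqrt M,$$

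uniformly over algorithms. Maximizing over $\theta$ proves the theorem. ∎

## B Appendix for Section 4: The algorithms

### B.1 Changing the rates

**Lemma 5.** *For all $a,b\in[0,1]^n$,*

$$T^*(b)\le T^*(a)+6\sum_i\big|\sqrt{a_i}-\sqrt{b_i}\big|+3\sqrt n.$$

*Proof.* Start with independent individuals of rates $b_i$, and independently replace some of them by dummies of known status:

- If $b_i>a_i$, replace $i$ by a healthy dummy with probability $1-a_i/b_i$.
- If $b_i<a_i$, replace $i$ by an infected dummy with probability $(a_i-b_i)/(1-b_i)$.

The resulting statuses are independent with rates $a_i$. Run an optimal algorithm for $a$, answering any test that contains an infected dummy without performing it. By (F3), each infected dummy has its own private test. The skipped tests therefore pay for individually testing everyone who was replaced by an infected dummy.

Let $R$ be the set of individuals replaced by healthy dummies. Assign each $i\in R$ the pool size $s_i=\lceil\min(b_i^{-1/2},\sqrt n)\rceil$. Pool individuals of equal assigned size, leaving at most one incomplete pool per size. Test these pools, and retest the members of positive pools individually. Given $R$, the expected cost is at most

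$$\lceil\sqrt n\rceil+\sum_{i\in R}\Big(\frac1{s_i}+s_ib_i\Big)\le3\sqrt n+3\sum_{i\in R}\sqrt{b_i}.$$

To finish, average over $R$ and use $(1-a_i/b_i)\sqrt{b_i}\le2(\sqrt{b_i}-\sqrt{a_i})$ for $b_i>a_i$. ∎

### B.2 Proof of Theorem 3

**The informed cost.** For independent rates $a_i\sim\pi$, subadditivity gives a limit

$$\tau=\lim_{n\to\infty}\frac{\mathbb E\,T^*(a_1,\dots,a_n)}n.$$

We claim that $I(1)=M\tau$. Compare $n=FM$ independent rates with the list in which each of $p_1,\dots,p_F$ appears $M$ times. Sorting the lists does not change $T^*$. After sorting, the average distance between corresponding square roots equals the $L^1$ distance between their empirical distribution functions. This tends to zero in expectation, by the Glivenko–Cantelli theorem. Applying Lemma 5 in both directions proves the claim.

**The estimation error.** Consider an infected family of rate $p\sim\pi$. Let $H$ be the statuses of $k\ge1$ of its members, and let $\hat p$ be their mean. Put $b=\mathbb E[p\mid H]$ and $m=\mathbb E[\sqrt p\mid H]$. Since $m\le\sqrt b$,

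$$\mathbb E\big[(\sqrt b-\sqrt p)^2\mid H\big]=2b-2m\sqrt b\le2(b-m^2)=2\operatorname{Var}(\sqrt p\mid H).$$

The conditional mean minimizes squared error, so

$$\mathbb E\operatorname{Var}(\sqrt p\mid H)\le\mathbb E\big(\sqrt{\hat p}-\sqrt p\big)^2\le\frac1k.$$

The last step uses $(\sqrt{\hat p}-\sqrt p)^2\le(\hat p-p)^2/p$ when $p>0$, and $\hat p=0$ when $p=0$. Thus $\mathbb E|\sqrt b-\sqrt p|\le\sqrt{2/k}$. For $k=0$ we use the bound $1$.

**The cost of Part 2.** Suppose $K$ families are marked. By Lemma 3, we may treat them as a sample from the model with $q=1$. Given the earlier rounds, the members tested in a round are independent with rates $b_j$. That round therefore costs $\mathbb E\,T^*(b_1,\dots,b_K)$ on average.

Apply Lemma 5 pointwise with $a_j=p_j$, and sum over the rounds. Since

$$6\Big(1+\sum_{k=1}^{M-1}\sqrt{2/k}\Big)\le12\sqrt{2M}\le17\sqrt M,$$

Part 2 costs at most

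$$M\,\mathbb E\,T^*(p_1,\dots,p_K)+17K\sqrt M+3M\sqrt K.$$

Averaging over $K\sim\mathrm{Bin}(F,q)$ gives $qF(M\tau+17\sqrt M)+o(F)$. By Lemma 3, Part 1 adds at most $qF\ell(q)+1$, and $I_F\ge qFM\tau-o(F)$. The theorem follows. ∎

### B.3 Proof of Theorem 4

Let $s_t$ be the number of infected members among the first $t$. Under Algorithm 2, $W_{t+1}=0$ implies that $s_t\ge p^*t$ or $t=M-1$.

In the other direction, $W_{t+1}=1$ implies $s_t<p^*t$. This is immediate if member $t+1$ comes first in its pair move. If it comes second and is resolved, then member $t$ is healthy, so $s_t=s_{t-1}<p^*(t-1)$.

By (A.6), the loss at $p$ is therefore at most

$$|g(p)|\Big(1+\sum_{t=0}^{M-1}\mathbb P_p\big[(s_t-p^*t)(p-p^*)\le0\big]\Big). \tag{B.1}$$

Take any sequence $p_M\in[3/8,1)$, and put $\eta_M=|p_M-p^*|$. Pass to a subsequence along which $\eta_M\sqrt M/\sigma$ has a limit $\theta\in[0,\infty]$.

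If $\theta<\infty$, the central limit theorem and bounded convergence show that (B.1), divided by $\sqrt M$, tends to

$$\kappa\sigma\theta\int_0^1\Phi(-\theta\sqrt u)\,du\le c^*.$$

If $\theta=\infty$, Hoeffding's inequality bounds the $t$-th probability by $e^{-2t\eta_M^2}$. Since $|g(p)|\le2|p-p^*|$ on $[0,1]$, expression (B.1) is at most

$$2\eta_M\Big(2+\frac1{2\eta_M^2}\Big)=o(\sqrt M).$$

This proves the uniform upper bound. Theorem 2 supplies the matching lower bound. ∎
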